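\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\HG}{\mathcal{H}G}
\newcommand{\xbar}{\bar{x}}
\newcommand{\rt}{\tilde{r}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{I}
\providecommand{\keywords}[1]{\textbf{\textit{Keywords:}} #1}

\title{Newton's Method Converges near Every Regular Zero of a Tame Non-smooth Under-determined System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
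We analyze Newton's method with the Moore--Penrose pseudo-inverse for non-smooth systems with more unknowns than equations. The existing theory asks for Newton differentiability uniformly along the set of zeros, which already fails for the equation $\min(u,v)=0$. We remove this assumption for all Lipschitz semi-algebraic and subanalytic systems. If the generalized Jacobians at a zero are surjective, then the undamped iteration converges to a zero from every nearby starting point. For a single equation no regularity is needed, so Polyak's subgradient method converges locally without convexity or sharpness. The smallest residual after $k$ steps is $O(k^{-1/2-\beta})$ for some $\beta>0$, and piecewise polynomial examples show that this is optimal. In particular, the rate need not be linear. For piecewise $\mathcal{C}^\infty$ systems, convergence itself can fail.
\end{abstract}

\keywords{Newton's Method, Under-determined Systems, Nonsmooth Equation, Subanalytic Geometry, Polyak Step Size}

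\section{Introduction}
This work concerns the equation
\[
  G(x)=0,
\]
where $G:U\subseteq\bbR^m\to\bbR^n$ is Lipschitz continuous and, in the main case of interest, $m>n$. Given a generalized Jacobian $\HG$, Newton's method takes the shortest step that solves the linearized system:
\begin{equation}\label{eq:newton}
  x^{k+1}=x^k-H_k^+G(x^k),\qquad H_k\in\HG(x^k).
\end{equation}
Call a zero $\xbar$ \emph{regular} if all generalized Jacobians at $\xbar$ are surjective. The iteration converges locally near a regular zero when $G$ is smooth~\cite{Ben66,WW90}. It also does so when $m=n$ and $G$ is semi-smooth~\cite{QS93}, and all Lipschitz subanalytic maps are semi-smooth~\cite{BDL09}. We ask whether it does so when the system is both non-smooth and under-determined, as it is for problems with complementarity constraints.

Pinta~\cite{Pin25} studies~\eqref{eq:newton} in this setting and obtains a super-linear decrease of the distance to the set of zeros $\mathcal{Z}$. His hypotheses include Newton differentiability \emph{uniformly} along $\mathcal{Z}$. A uniform condition of the same kind underlies the analysis by Charisopoulos and Davis~\cite{CD22} of the case $n=1$, where~\eqref{eq:newton} is Polyak's subgradient method~\cite{Pol69}. Other approaches to non-isolated zeros change the generalized inverse or the subproblem and add hypotheses of their own~\cite{CNQ97,FFH14}. Uniformity is a serious restriction, since it excludes the corner of the complementarity condition itself (Remark~\ref{rem:min}).

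Our contribution is Theorem~\ref{thm:main}: for subanalytic systems, \eqref{eq:newton} converges near every regular zero, with no further assumption. For $n=1$ it converges near every zero, however singular. To our knowledge the latter statement is new even for polynomials. Compare~\cite{DDJ24}, where Polyak steps are interlaced with gradient steps under a fourth-order growth condition. We also determine the worst-case rate, which is sub-linear.

The slow rate rules out a proof by contraction, so we construct a Lyapunov function. The obvious candidate $\|x-\xbar\|^2$ is not adequate, because the linearization error $o(\|x-\xbar\|)$ can be much larger than the step. Our function $V$ satisfies
\[
  H\nabla V(x)=G(x)\log\frac1{\|G(x)\|}+O(\|G(x)\|),\qquad H\in\HG(x),
\]
and its curvature over distances of size $h$ is at most $\log(1/h)+O(1)$. Near a regular zero, a Newton step of length $h$ then gains about $h^2\log(1/h)$ to first order and loses at most about half of that to second order.

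Several ingredients come from elsewhere. Kirchheim, Kopeck\'a and M\"uller~\cite{KKM09} controlled products of projections onto lines by functions whose gradients are tangent to those lines. Gradients tangent to a stratification are studied in~\cite{DL12}. Lai and Song~\cite{LS25} applied Lipschitz stratifications to subgradient methods with vanishing steps; see also~\cite{CS26}. Our use of Helly's theorem in Lemma~\ref{lem:gamma} follows Fefferman's work on Whitney's extension problem~\cite{Fef05}.

\subsection{Notation, Definitions and Basic Properties}
Norms are Euclidean, $\bbB_r[x]$ is a closed ball, and $H^+$ is the Moore--Penrose pseudo-inverse. We write $\log^+=\max\{\log,0\}$. The letters $C$ and $c$ denote positive constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. In any dimension we put
\[
  \Psi(v)=v\log(1/\|v\|),\qquad \Psi(0)=0.
\]
We often use that $t\log(s/t)\le s-t$ for $0<t\le s$. It gives, for $\|b\|\le\|a\|$ and $a\neq0$,
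\begin{equation}\label{eq:psi}
  \|\Psi(a)-\Psi(b)-(a-b)\log(1/\|a\|)\|\le\|a-b\|.
\end{equation}

The word \emph{definable} refers to a fixed polynomially bounded o-minimal structure on the real field. The reader may take it to mean semi-algebraic, or globally subanalytic. We use cell decomposition, definable choice, uniform finiteness and triangulation without further comment~\cite{vdD98}. On a compact definable set, continuous definable maps are H\"older continuous, and continuous definable functions with $f^{-1}(0)\subseteq g^{-1}(0)$ satisfy the \L{}ojasiewicz inequality $|g|^C\le C|f|$; see~\cite{vdDM96}.

We need two deeper decomposition theorems.

\begin{theorem}[Lipschitz Stratification~\cite{Mos85,Par94,NV16}]\label{thm:lip}
Let $X$ be a compact definable set. It has a finite partition into definable $\mathcal{C}^1$ manifolds (strata), compatible with any given finite family of definable subsets, with the following property. Let $X^{j-1}$ be the union of the strata of dimension less than $j$. If $v$ is tangent at $a$ to a stratum of dimension $j$ and $0<\varrho\le\min\{1,\dist(a,X^{j-1})\}$, then some vector field on $X$ is tangent to all strata, equals $v$ at $a$, and has Lipschitz constant at most $C\|v\|/\varrho$.
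\end{theorem}

This is~\cite[Theorem 2.6]{NV16} combined with the extension property of~\cite[Proposition 1.5]{Par88}. The latter is applied, skeleton by skeleton, to the field that equals $0$ on $X^{j-1}$ and $v$ at $a$.

\begin{theorem}[Regular Cells~\cite{Fis07,KP14}]\label{thm:cells}
Every bounded definable subset of $\bbR^m$ is a finite disjoint union of definable \emph{regular cells}. A regular cell is a point, an open set, or, after a linear change of coordinates, the graph of a $\mathcal{C}^2$ map $\varphi$ on an open set $O\subseteq\bbR^j$ with $\|D\varphi(u)\|\le C$ and $\|D^2\varphi(u)\|\le C/\dist(u,\partial O)$.
\end{theorem}

Finally, we recall two facts about a non-empty compact set $Y\subseteq\bbR^m$ from~\cite[Chapter VI]{Ste70}. Their constants depend only on $m$. First, $r=\dist(\cdot,Y)$ has a \emph{regularization}: a function $\rt\asymp r$ that is smooth off $Y$, with $\|\nabla\rt\|\le C$ and $\|\nabla^2\rt\|\le C/r$. Second, let $\mu:Y\to\bbR^m$ satisfy
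\begin{equation}\label{eq:whitney}
  \|\mu(p')-\mu(p)\|\le\eta\|p'-p\|,\qquad |\langle\mu(p),p'-p\rangle|\le\eta\|p'-p\|^2
\end{equation}
for all $p,p'\in Y$. Then, by Whitney's extension theorem, there is a function $W$ on $\bbR^m$ with $C\eta$-Lipschitz gradient such that $W=0$ and $\nabla W=\mu$ on $Y$.

\section{Newton Differentiability of Tame Maps}
In this section we show that, for definable maps, pointwise Newton differentiability implies a uniform property of finite sets of points. This property will take the place of uniform Newton differentiability.

\begin{definition}[Tame Pair]
Let $B$ be a closed ball, let $G:B\to\bbR^n$ be Lipschitz continuous, and let $\HG:B\rightrightarrows\bbR^{n\times m}$ be bounded with non-empty values. The pair $(G,\HG)$ is \emph{tame} if both graphs are definable and $G$ is pointwise Newton differentiable at each $y\in B$, that is,
\[
  \sup_{H\in\HG(x)}\|G(x)-G(y)-H(x-y)\|=o(\|x-y\|)\quad\text{as }x\to y.
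\]
\end{definition}

By~\cite{BDL09}, a locally Lipschitz subanalytic map on an open set forms a tame pair with its Clarke Jacobian on every closed ball in that set.

\begin{remark}\label{rem:min}
Uniform Newton differentiability asks that the estimate above be uniform in $y\in\mathcal{Z}$. No choice of $\HG$ achieves this for $G(u,v)=\min(u,v)$. Indeed, take $x=(t,t)$ with $t\downarrow0$ and $H=(h_1,h_2)\in\HG(x)$. The zeros $(0,t)$, $(t,0)$ and $(0,0)$ would force $h_1\to1$, $h_2\to1$ and $h_1+h_2\to1$.
\end{remark}

Until the end of Section~\ref{sec:main} we fix a tame pair on $B=\bbB_b[\xbar]$, where $b\le1/4$. We let $L$ bound both the Lipschitz constant of $G$ and the norms of the matrices in $\HG$.

\subsection{An Adapted Filtration}
\begin{proposition}\label{prop:filtration}
There are closed definable sets $\emptyset=Y_0\subseteq Y_1\subseteq\dots\subseteq Y_N=\bbR^m$ with $\partial B\subseteq Y_{N-1}\subseteq B$ such that the \emph{pieces} $M_i=Y_i\setminus Y_{i-1}$ are manifolds with the following properties. For $p\in M_i$, let $T_p$ be the tangent space of $M_i$, and put
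\[
  \rho(p)=\min\{1/2,\dist(p,Y_{i-1})\}.
\]
\begin{enumerate}
\item[(a)] The restriction of $G$ to $M_i\cap B$ is $\mathcal{C}^1$. Its differential $G'(p)$ agrees on $T_p$ with every $H\in\HG(p)$.
\item[(b)] For $1\le i<N$ we have $Y_i=Y_{i-1}\cup S_i$, where $S_i$ is a regular cell of dimension less than $m$.
\item[(c)] For $p\in B$ and $v\in T_p$ there is a vector field $\zeta$ on $\bbR^m$ with $\zeta(p)=v$ and $\zeta(x)\in T_x$ for all $x$, whose Lipschitz constant is at most $C\|v\|/\rho(p)$, and such that
\[
  \|G'(x)\zeta(x)\|\le C\frac{\|v\|}{\rho(p)}\|G(x)\|\qquad(x\in B).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We first partition $B$ into finitely many definable $\mathcal{C}^1$ manifolds on which (a) holds. This is known~\cite{DD21}, and the argument is short. Let $G$ be $\mathcal{C}^1$ on a definable manifold $M$, and suppose that (a) fails on a non-empty open subset of $M$. On a smaller open subset we can select offending matrices $H(x)$ continuously. Newton differentiability at a point $y$ of this subset, tested along curves in $M$, shows that $H(y)$ agrees with the differential of $G|_M$. This is a contradiction. So (a) fails only on a set of lower dimension, and induction on the dimension gives the partition.

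Let $\mathcal{F}$ initially consist of the members of this partition. We carry out stages $j=m,m-1,\dots,0$. At stage $j$, apply Theorem~\ref{thm:lip} to
\[
  X=\operatorname{graph}G\cup(B\times\{0\}),
\]
compatibly with $B\times\{0\}$ and with the graphs of $G$ over the members of $\mathcal{F}$. Since $G$ is Lipschitz, the strata inside the graph project onto a partition $\Sigma_j$ of $B$ into $\mathcal{C}^1$ manifolds. Split the $j$-dimensional members of $\Sigma_j$ into regular cells, and \emph{select} the cells of dimension $j$. Then add to $\mathcal{F}$ the projections of all strata, all the cells $S$, and their frontiers $\overline S\setminus S$.

Let $E_j$ be the union of the selected cells of dimension at most $j$. Consider a set of dimension at most $j$ that belongs to $\mathcal{F}$ before stage $j$. It is covered by cells selected at stage $j$ and by sets of smaller dimension that belong to $\mathcal{F}$ after stage $j$. By induction on $j$, it lies in $E_j$. In particular $B=E_m$, and the frontier of a selected $j$-dimensional cell lies in $E_{j-1}$.

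List the selected cells of dimension less than $m$ as $S_1,\dots,S_{N-1}$, in order of non-decreasing dimension, and put $Y_i=S_1\cup\dots\cup S_i$. These sets are closed, and (a) and (b) hold.

For (c), let $p\in M_i\cap B$ and $j=\dim M_i$, and use the stratification of stage $j$. Its skeleton $X^{j-1}$ projects into $E_{j-1}\subseteq Y_{i-1}$, so it is at distance at least $\rho(p)$ from $(p,G(p))$. Theorem~\ref{thm:lip} gives a field on $X$ with value $(v,G'(p)v)$ at this point and with Lipschitz constant at most $C\|v\|/\rho(p)$. Write $(\zeta(x),\omega(x))$ for its value at $(x,G(x))$. The second component of the field vanishes on $B\times\{0\}$, so $\|\omega(x)\|\le C\|v\|\|G(x)\|/\rho(p)$.

Now let $x\in B$ with $\|x-p\|<\rho(p)$. Then $x\notin E_{j-1}$, so near $x$ its piece coincides with a selected cell of dimension $j'\ge j$. If $j'>j$, this cell contains the member of $\Sigma_j$ through $x$. If $j'=j$, it is open in that member. In both cases $\zeta(x)\in T_x$ and $\omega(x)=G'(x)\zeta(x)$. It remains to extend $\zeta$ to a Lipschitz field on $\bbR^m$ and to multiply it by $\max\{0,1-2\|x-p\|/\rho(p)\}$.
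\end{proof}

\subsection{Euler Fields on Finite Sets}
The next lemma is a \L{}ojasiewicz gradient inequality for products $\prod_e y_e^{\nu_e}$, uniform in the real exponents $\nu_e$.

\begin{lemma}\label{lem:loj}
Let $\Lambda$ be a definable set of points
\[
  (\nu,x,s,y)\in[-1,1]^J\times B\times(0,1/2]\times(0,\infty)^J.
\]
Suppose that along every definable $\mathcal{C}^1$ curve in $\Lambda$ we have $|\sum_e\nu_e\dot y_e/y_e|\le\|\dot x\|/s$, except at finitely many points. Then $|\sum_e\nu_e\log y_e|\le C\log(1/s)$ on $\Lambda$.
\end{lemma}

\begin{proof}
Put $\Phi=\sum_e\nu_e\log y_e$. Along definable curves in $\Lambda$, outside finitely many points,
\begin{equation}\label{eq:dphi}
  |\dot\Phi|\le\|\log y\|\,\|\dot\nu\|+\|\dot x\|/s .
\end{equation}
We may assume that $\Lambda$ is a cell of a cylindrical decomposition. Let $\Pi$ be its projection to the coordinates $(\nu,x,s)$. The fibers are definably path connected, so $\Phi$ is constant on them by~\eqref{eq:dphi}. It therefore suffices to bound $\Phi$ on one continuous definable section $y:\Pi\to(0,\infty)^J$.

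Let $\tau$ be a definable homeomorphism from a finite simplicial complex onto the compact set $\overline\Pi$, compatible with $\Pi$. Fix an open simplex $\sigma$ with $\tau(\sigma)\subseteq\Pi$, and let $a_0$ be its barycenter. For $a\in\overline\sigma$ and $t\in[0,1]$ put $\gamma_a(t)=\tau((1-t)a+ta_0)$. This point lies in $\Pi$ when $t>0$. There is $C_1\ge1$, independent of $a$ and of $t>0$, such that
\[
  \operatorname{length}\gamma_a|_{[0,t]}\le C_1t^{1/C_1},\quad
  \|\log y(\gamma_a(t))\|\le C_1\log\frac2t,\quad
  s(\gamma_a(t))\ge s(\gamma_a(0))^{C_1}.
\]
The first bound holds because $\tau$ is H\"older continuous and the coordinates of $\gamma_a$ have a bounded number of intervals of monotonicity. For the second, the maximum of $y_e+1/y_e$ over the compact set $\{\gamma_a(t')\mid a\in\overline\sigma,\ t\le t'\le1\}$ is a finite, monotone, definable function of $t$. It is thus bounded by a power of $2/t$. The third is the \L{}ojasiewicz inequality on $\overline\sigma\times[0,1]$, since $s(\gamma_a(t))$ can vanish only for $t=0$, and $s\le1/2$.

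Let $a\in\sigma$, $s_0=s(\gamma_a(0))$ and $t_0=s_0^{C_1^2}$. At $\gamma_a(t_0)$ the second bound gives $|\Phi|\le C\log(1/s_0)$. By~\eqref{eq:dphi} and a dyadic decomposition, the variation of $\Phi$ along $\gamma_a|_{[0,t_0]}$ is at most
\[
  C\sum_{k\ge0}(k+2)2^{-k/C_1}+C_1t_0^{1/C_1}s_0^{-C_1}\le C.\qedhere
\]
\end{proof}

\begin{definition}[Euler Field]
Let $X\subseteq\bbR^m$ be finite. An \emph{$\eta$-Euler field} on $X$ is a family of vectors $\xi_x\in T_x$, $x\in X$, such that
\begin{align*}
  \|\xi_x-\xi_y-\Psi(x-y)\|&\le\eta\|x-y\| &&(x,y\in X),\\
  \|G'(x)\xi_x-\Psi(G(x))\|&\le\eta\|G(x)\| &&(x\in X\cap B).
\end{align*}
We denote by $\Gamma(x;q,\eta)$ the set of all $\xi$ such that, for every set $X$ of at most $q$ points, some $\eta$-Euler field on $X\cup\{x\}$ has $\xi_x=\xi$.
\end{definition}

\begin{proposition}[Existence of Euler Fields]\label{prop:finite}
For every $q$ there is $C$ such that $0\in\Gamma\bigl(z;q,C\log(1/\rho(z))\bigr)$ for all $z\in B$.
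\end{proposition}

\begin{proof}
Consider tuples $X=(x_0,\dots,x_q)$ with $x_0=z\in B$. Let the functions $y_e(X)$ list the coordinates of all differences $x_i-x_j$ and of all $G(x_i)$ with $x_i\in B$. Split the tuples into finitely many definable classes, according to the piece containing each $x_i$, to whether $x_i\in B$, and to the signs of the $y_e$. Fix one class.

Let $\mathcal{E}_X$ be the space of $\xi\in\prod_iT_{x_i}$ with $Dy_e(X)\xi=0$ for all $y_e$ that vanish on the class. It contains the velocity at $X$ of every $\mathcal{C}^1$ curve in the class. From now on $e$ runs over the non-vanishing functions. For $0<s\le1/2$ put
\[
  \Delta(X,s)=\min_{\xi\in\mathcal{E}_X}\max\left\{\max_e\left|\frac{Dy_e\,\xi}{y_e}+\log|y_e|\right|,\ \frac{\|\xi_0\|}{s}\right\}.
\]
This is the distance from a point to a subspace in a finite-dimensional normed space. By duality, it equals the maximum of $\sum_e\nu_e\log|y_e|$ over all $(\nu,u)$ with $\sum_e|\nu_e|+\|u\|\le1$ and
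\begin{equation}\label{eq:dual}
  \sum_e\nu_e\frac{Dy_e\,\xi}{y_e}+\frac{\langle u,\xi_0\rangle}{s}=0\qquad\text{for all }\xi\in\mathcal{E}_X.
\end{equation}

Let $\Lambda$ be the definable set of all $(\nu,x_0,s,(|y_e|)_e)$ that come from such $(X,s,\nu,u)$. A definable curve in $\Lambda$ lifts to a piecewise $\mathcal{C}^1$ curve of tuples $(X,s,\nu,u)$. Taking $\xi=\dot X$ in~\eqref{eq:dual} verifies the hypothesis of Lemma~\ref{lem:loj}. Hence $\Delta(X,s)\le C\log(1/s)$.

Take $s=\rho(z)$ and a minimizer $\xi$. Each non-zero coordinate $v_i$ of a vector $v$ satisfies $|v_i|\log(\|v\|/|v_i|)\le\|v\|$. Therefore $\xi$ is an $\eta$-Euler field with $\eta=C\log(1/\rho(z))$ and $\|\xi_0\|\le\eta\rho(z)$. Subtract the field of Proposition~\ref{prop:filtration}(c) with $p=z$ and $v=\xi_0$. The result is a $C\eta$-Euler field that vanishes at $z$.
\end{proof}

Let $P_p$ denote the orthogonal projection onto $T_p^\perp$.

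\begin{lemma}\label{lem:gamma}
The following hold for all $x,y\in\bbR^m$.
\begin{enumerate}
\item[(a)] If $\xi\in\Gamma(x;q,\eta)$ and $q\ge1$, then $\|P_y(\xi-\Psi(x-y))\|\le\eta\|x-y\|$.
\item[(b)] If $x\in B$, $\xi\in\Gamma(x;q,\eta)$, $v\in T_x$ and $\|v\|\le\eta\rho(x)$, then $\xi+v\in\Gamma(x;q,C\eta)$.
\item[(c)] If $\xi\in\Gamma(x;(m+1)q+1,\eta)$, then some $\xi'\in\Gamma(y;q,\eta)$ satisfies $\|\xi'-\xi-\Psi(y-x)\|\le\eta\|y-x\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), extend $\xi$ to an Euler field on $\{x,y\}$ and use $P_y\xi_y=0$. For (b), add the field of Proposition~\ref{prop:filtration}(c).

For (c), let $X$ have at most $q$ points. Let $K_X$ be the set of values at $y$ of those $\eta$-Euler fields on $X\cup\{x,y\}$ that equal $\xi$ at $x$. The sets $K_X\subseteq\bbR^m$ are compact and convex, and by assumption any $m+1$ of them intersect. By Helly's theorem they have a common point, which is the required $\xi'$.
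\end{proof}

\section{A Lyapunov Function}
We now pass from fields on finite sets to a gradient field on the whole space. It is essential that the logarithms in~\eqref{eq:V2} and~\eqref{eq:V3} both have coefficient one.

\begin{theorem}[Lyapunov Function]\label{thm:V}
There is a constant $C$ with the following property. Let $z\in B$ and $\ell=\log(1/\rho(z))$. Then there is $V\in\mathcal{C}^1(\bbR^m)$ with $V(z)=0$ and
\begin{align}
  \|\nabla V(x)-\Psi(x-z)\|&\le C\ell\|x-z\|,\label{eq:V1}\\
  \langle\nabla V(x)-\nabla V(y),x-y\rangle&\le\Bigl(\log\frac1{\|x-y\|}+C\ell\Bigr)\|x-y\|^2\label{eq:V2}
\end{align}
for all $x\neq y$ in $\bbR^m$, and such that for all $x\in B$ and $H\in\HG(x)$,
\begin{equation}\label{eq:V3}
  \|H\nabla V(x)-\Psi(G(x))\|\le C\ell\|G(x)\|.
\end{equation}
\end{theorem}

\begin{proof}
All constants below are independent of $z$. Note that $\ell\ge\log2$. We prove the following claim by induction on $i=0,\dots,N-1$.

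\medskip\noindent\emph{Claim.} Let $r=\dist(\cdot,Y_i\cup\{z\})$. For every $q$ there is $V\in\mathcal{C}^1(\bbR^m)$ with $V(z)=0$ that satisfies~\eqref{eq:V1}, \eqref{eq:V2} and the two properties below, with constants depending on $q$.
\begin{enumerate}
\item[(A)] If $r(x)>0$, there is a symmetric matrix $A_x$ such that $y\mapsto\nabla V(y)-A_xy$ is $C\ell$-Lipschitz on $\bbB_{r(x)/2}[x]$.
\item[(B)] For every $x$, some element of $\Gamma(x;q,C\ell)$ lies within distance $C\ell r(x)$ of $\nabla V(x)$.
\end{enumerate}

The claim for $i=N-1$ implies the theorem. Indeed, let $x\in B$. Either $r(x)=0$, or $T_x=\bbR^m$ and $r(x)\le\rho(x)$. In both cases (B) and Lemma~\ref{lem:gamma}(b) give $\nabla V(x)\in\Gamma(x;q,C\ell)$. Then~\eqref{eq:V3} follows from Proposition~\ref{prop:filtration}(a).

For $i=0$ let $\phi_0(t)=\frac12t^2\log(1/t)+\frac14t^2$ and $V(x)=\phi_0(\|x-z\|)$, so that $\nabla V(x)=\Psi(x-z)$. Inequality~\eqref{eq:psi} gives~\eqref{eq:V2}, and it gives (A) with $A_x=\log(1/r(x))\Id$. Property (B) follows from Proposition~\ref{prop:finite} and Lemma~\ref{lem:gamma}(c).

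For the induction step, let $V$ satisfy the claim for $i-1$ and $q^*=(m+1)q+1$. Put
\[
  Y=Y_{i-1}\cup\{z\},\quad M=S_i\setminus Y,\quad r=\dist(\cdot,Y),\quad \delta=\dist(\cdot,S_i).
\]
We must replace $r$ by $r'=\min\{r,\delta\}$ in (A) and (B). We may assume $M\neq\emptyset$. Note that $r\le\rho$ on $M$.

\medskip\noindent\emph{Step 1: a tube around $M$.}
The frontier of $S_i$ lies in $Y$. Suppose that $S_i$ is a graph over $O$ as in Theorem~\ref{thm:cells}, and let $p=(u,\varphi(u))\in M$. Following the segment from $u$ to a nearest point of $\partial O$ shows that $r(p)\le C\dist(u,\partial O)$. So within distance $cr(p)$ of $p$, the cell is a single graph with curvature at most $C/r(p)$.

Consequently there is $c_0\in(0,1/2]$ with two properties. First, for $p,p'\in M$ with $h=\|p'-p\|\le c_0r(p)$,
\begin{equation}\label{eq:flat}
  \|P_{p'}-P_p\|\le Ch/r(p),\qquad\|P_p(p'-p)\|\le Ch^2/r(p).
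\end{equation}
Second, on the tube $\{\delta<c_0r\}$ the nearest point map $\pi$ onto $M$ is well defined and $\mathcal{C}^1$, and the normal vector $w(x)=x-\pi(x)$ satisfies
\begin{equation}\label{eq:tube}
  \|w\|=\delta,\qquad\|Dw(x)-P_{\pi(x)}\|\le C\delta(x)/r(x).
\end{equation}
Both properties are trivial if $S_i$ is a point.

\medskip\noindent\emph{Step 2: the function $V$ near $M$.}
Comparing (A) with~\eqref{eq:V2} for $\|x-y\|=r(x)/2$ gives
\begin{equation}\label{eq:upper}
  A_x\preceq\bigl(\log(1/r(x))+C\ell\bigr)\Id\qquad(x\notin Y).
\end{equation}
In the directions normal to $M$ we can say more. For $p\in M$ put $\lambda_p=\log(1/r(p))$ and $\mu(p)=P_p\nabla V(p)$. For $x\in\bbB_{r(p)/2}[p]$, property (B) and Lemma~\ref{lem:gamma}(a) give
\[
  \|P_p(\nabla V(x)-\Psi(x-p))\|\le C\ell r(p).
\]
Since $\|\Psi(x-p)-\lambda_p(x-p)\|\le r(p)$, property (A) turns this into
\[
  \|\mu(p)+P_p(A_p-\lambda_p\Id)(x-p)\|\le C\ell r(p).
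\]
The point $x$ is arbitrary in the ball and $A_p$ is symmetric, so
\begin{equation}\label{eq:normal}
  \|\mu(p)\|\le C\ell r(p),\qquad\|P_p(A_p-\lambda_p\Id)\|=\|(A_p-\lambda_p\Id)P_p\|\le C\ell.
\end{equation}

\medskip\noindent\emph{Step 3: making the gradient tangent to $M$.}
Put $\mu=0$ on $Y$. We verify~\eqref{eq:whitney} on the compact set $Y\cup M$ with $\eta=C\ell$. Let $h=\|p'-p\|>0$. If $h>c_0r(p)$, then $r(p)$ and $r(p')$ are at most $Ch$, and~\eqref{eq:normal} gives both inequalities.

Otherwise $p,p'\in M$, and the second inequality follows from~\eqref{eq:flat} and~\eqref{eq:normal}. For the first, use (B) to choose $\xi'\in\Gamma(p';q^*,C\ell)$ within distance $C\ell r(p)$ of $\nabla V(p')$. Since $P_{p'}\xi'=0$,
\begin{align*}
  \mu(p')&=P_{p'}(\nabla V(p')-\xi')=P_p(\nabla V(p')-\xi')+O(\ell h)\\
  &=\mu(p)+P_pA_p(p'-p)-P_p\Psi(p'-p)+O(\ell h)\\
  &=\mu(p)-\log(r(p)/h)\,P_p(p'-p)+O(\ell h)=\mu(p)+O(\ell h).
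\end{align*}
The first line uses~\eqref{eq:flat}, the second uses (A) and Lemma~\ref{lem:gamma}(a), and the third uses~\eqref{eq:normal} and~\eqref{eq:flat}.

Whitney's theorem now gives a function $W$ with $C\ell$-Lipschitz gradient such that $W=0$ and $\nabla W=\mu$ on $Y\cup M$.

\medskip\noindent\emph{Step 4: adding curvature across $M$.}
Let $\rt$ be a regularization of $r$, scaled so that $\rt\le c_0r/8$. Let $\phi$ be smooth on $(0,\infty)$, equal to $\phi_0$ near $0$, and zero on $[1,\infty)$. Define $Q=\rt^2\phi(\delta/\rt)$ off $Y$, and $Q=0$ on $Y$. Then $Q\in\mathcal{C}^1(\bbR^m)$. With $t=\delta/\rt$, we have $\nabla Q=F+R$, where
\[
  F=\log^+(\rt/\delta)\,w,\qquad
  R=\Bigl(\frac{\phi'(t)}t-\log^+\frac1t\Bigr)w+\frac{2\phi(t)-t\phi'(t)}{t^2}\,\frac{\delta^2}{\rt}\nabla\rt .
\]
Both fields are understood to be zero outside $\{0<\delta<\rt\}$.

The two coefficients in $R$ are Lipschitz functions of $t$, constant near $0$ and zero for $t\ge1$. Hence $R$ has a bounded local Lipschitz constant off $Y$, and $\|R\|\le Cr'$. So $R$ is $C$-Lipschitz on $\bbR^m$.

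The field $F$ satisfies $\|F\|\le r$ and is locally Lipschitz off $Y\cup M$. By~\eqref{eq:tube}, almost everywhere in the tube,
\begin{equation}\label{eq:DF}
  DF(x)=\log^+(\rt(x)/\delta(x))\,P_{\pi(x)}+O(1).
\end{equation}
For $h>0$, the truncation $F_h=\log^+(\rt/\max\{\delta,h\})\,w$ is locally Lipschitz off $Y$ and satisfies $\|F-F_h\|\le h$. The same computation gives $\|DF_h\|\le\log^+(\rt/h)+C$. Therefore
\begin{equation}\label{eq:Fmod}
  \|F(x)-F(y)\|\le\bigl(\log(r(x)/h)+C\bigr)h\qquad\text{if }0<h=\|x-y\|\le r(x)/2.
\end{equation}

\medskip\noindent\emph{Step 5: verification.}
Put $V'=V-W+Q$. Then $V'(z)=0$ and
\[
  \nabla V'=\nabla V+F+(R-\nabla W).
\]
The last term is $C\ell$-Lipschitz and vanishes on $Y$. In particular $\|\nabla V'-\nabla V\|\le C\ell r$, which gives~\eqref{eq:V1} because $r(x)\le\|x-z\|$.

For~\eqref{eq:V2}, let $h=\|x-y\|$. If $h>r(x)/2$, then $r(y)\le3h$, so the correction is $O(\ell h)$ at both points and the inequality for $V$ suffices. If $h\le r(x)/2$, then (A), \eqref{eq:upper} and~\eqref{eq:Fmod} give
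\[
  \langle\nabla V'(x)-\nabla V'(y),x-y\rangle\le\Bigl(\log\frac1{r(x)}+\log\frac{r(x)}h+C\ell\Bigr)h^2 ,
\]
which is~\eqref{eq:V2}.

For (A), note that $\log^+(\rt/\delta)$ varies by $O(1)$ on $\bbB_{r'(x)/2}[x]$. If $\delta(x)\ge\rt(x)$, then $DF$ is bounded on this ball, and we keep $A_x$. Otherwise the ball lies in the tube, and $P_{\pi(\cdot)}$ varies on it by $O(\delta(x)/r(x))$ by~\eqref{eq:flat}. By~\eqref{eq:DF}, the matrix $A_x+\log(\rt(x)/\delta(x))P_{\pi(x)}$ then has the required property.

It remains to check (B). If $x\in Y$ or $\delta(x)\ge\rt(x)$, then $r(x)\le Cr'(x)$, and (B) for $V$ suffices. Otherwise let $p=\pi(x)$. The vector $\nabla V'(p)=\nabla V(p)-\mu(p)$ lies in $T_p$. It is within distance $C\ell r(p)\le C\ell\rho(p)$ of an element of $\Gamma(p;q^*,C\ell)\subseteq T_p$. By Lemma~\ref{lem:gamma}(b), after increasing $C$,
\[
  \nabla V'(p)\in\Gamma(p;q^*,C\ell).
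\]
Moreover $x-p=w(x)$ is normal to $M$ at $p$, so (A) and~\eqref{eq:normal} give
\begin{align*}
  \nabla V'(x)-\nabla V'(p)&=\Bigl(\lambda_p+\log\frac{\rt(x)}{\delta(x)}\Bigr)(x-p)+O(\ell\delta(x))\\
  &=\Psi(x-p)+O(\ell\delta(x))
\end{align*}
when $x\neq p$. Lemma~\ref{lem:gamma}(c) now yields an element of $\Gamma(x;q,C\ell)$ within distance $C\ell\delta(x)=C\ell r'(x)$ of $\nabla V'(x)$. This completes the induction.
\end{proof}

\section{Under-determined Problems}\label{sec:main}
We return to the iteration~\eqref{eq:newton}. The only regularity we need is the following.

\begin{definition}
The pair $(G,\HG)$ is \emph{well conditioned} if there is $\kappa\ge1$ such that
\begin{equation}\label{eq:cond}
  \|H^+\|\,\|G(x)\|\le\kappa\|H^+G(x)\|\qquad\text{for all }x\in B,\ H\in\HG(x).
\end{equation}
\end{definition}

\begin{remark}\label{rem:cond}
If $H$ has rank $n$, then $G(x)=HH^+G(x)$, so~\eqref{eq:cond} holds whenever $\|H\|\|H^+\|\le\kappa$. If $n=1$, it always holds with $\kappa=1$.
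\end{remark}

\begin{theorem}[Local Convergence of the Under-determined Newton Method]\label{thm:main}
Let $(G,\HG)$ be tame and well conditioned on a ball $B$ centered at a zero $\xbar$ of $G$. Then there are $C>0$, $\alpha\in(0,1)$ and a neighborhood of $\xbar$ with the following property. Every sequence generated by~\eqref{eq:newton} from this neighborhood stays in $B$, converges to a zero $x^*$ of $G$, and satisfies
\begin{equation}\label{eq:tail}
  \|x^k-x^*\|^2+\sum_{l\ge k}\|x^{l+1}-x^l\|^2\le C\|G(x^k)\|^{2\alpha}\qquad(k\ge0).
\end{equation}
Moreover, with $\beta=\alpha/(2-2\alpha)$,
\begin{equation}\label{eq:rates}
  \|x^k-x^*\|\le Ck^{-\beta},\qquad\min_{l\le k}\|G(x^l)\|\le Ck^{-1/2-\beta}\qquad(k\ge1).
\end{equation}
\end{theorem}

\begin{proof}
Write $f_k=\|G(x^k)\|$. The sequence is constant once it reaches a zero. Let $K\ge2$ be a large constant, to be fixed in Step 2, and put $\alpha=K^{-N}$. Assume that $\|x^0-\xbar\|\le b/2$ and $0<f_0\le\varepsilon$, where $\varepsilon$ is small in terms of $K$.

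\medskip\noindent\emph{Step 1: choosing a center.}
Start with $z_0=x^0$ and $s_0=f_0$. If $s_j>\rho(z_j)^K$, then $\rho(z_j)<s_j^{1/K}<1/2$. In that case a piece of smaller index contains a point $z_{j+1}$ with $\|z_{j+1}-z_j\|<s_j^{1/K}$, and we put $s_{j+1}=2s_j^{1/K}$. This can happen fewer than $N$ times. By induction $s_j\le4f_0^{1/K^j}$, which justifies $s_j^{1/K}<1/2$ for small $\varepsilon$. We end with $z\in B$ and $s>0$ such that
\[
  \|x^0-z\|\le s,\qquad f_0\le s\le4f_0^\alpha,\qquad s\le\rho(z)^K.
\]
For small $\varepsilon$ we also have $\bbB_{2s}[z]\subseteq B$.

\medskip\noindent\emph{Step 2: descent.}
Let $V$ and $\ell$ be given by Theorem~\ref{thm:V} for this $z$, and put $\lambda=\log(1/s)$. Then $\lambda\ge K\ell$. The constants $C$ in this step do not depend on $K$, so by fixing $K$ large we can make each term $C\ell$ as small a fraction of $\lambda$ as we wish. By~\eqref{eq:V1}, on $\bbB_{6s}[z]$,
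\begin{equation}\label{eq:quadratic}
  \|\nabla V(x)-\lambda(x-z)\|\le C\ell s,\qquad\Bigl|V(x)-\frac\lambda2\|x-z\|^2\Bigr|\le\frac\lambda2s^2 .
\end{equation}

Let $x\in\bbB_{2s}[z]$ with $f=\|G(x)\|>0$, and let $H\in\HG(x)$. Put $d=H^+G(x)$ and $h=\|d\|$. We have $f\le(1+3L)s$, so $\log(1/f)\ge\lambda-C$. By~\eqref{eq:V3}, this forces $H\neq0$. Hence $\|H^+\|\ge1/L$, and~\eqref{eq:cond} gives
\begin{equation}\label{eq:fh}
  f\le\kappa Lh.
\end{equation}

Put $a=(H^+)^Td$. Since $H^+H$ is symmetric and $H^+HH^+=H^+$,
\[
  H^Ta=d,\qquad\langle a,G(x)\rangle=h^2,\qquad\|a\|f\le\kappa h^2,
\]
where the last bound uses~\eqref{eq:cond}. Thus~\eqref{eq:V3} yields
\begin{equation}\label{eq:gain}
  \langle\nabla V(x),d\rangle=\langle H\nabla V(x),a\rangle\ge\bigl(\log(1/f)-C\ell\bigr)h^2 .
\end{equation}
Together with~\eqref{eq:quadratic} this gives $(\lambda-C\ell)h\le(2\lambda+C\ell)s$. So $h\le4s$ and $x-d\in\bbB_{6s}[z]$.

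Integrating~\eqref{eq:V2} along the step gives
\[
  V(x-d)\le V(x)-\langle\nabla V(x),d\rangle+\tfrac12\bigl(\log(1/h)+C\ell\bigr)h^2 .
\]
By~\eqref{eq:fh} we have $\log(1/h)\le\log(1/f)+C$. Inserting~\eqref{eq:gain}, we obtain
\begin{equation}\label{eq:descent}
  V(x)-V(x-d)\ge\bigl(\tfrac12\log(1/f)-C\ell\bigr)h^2\ge\frac\lambda4h^2 .
\end{equation}

\medskip\noindent\emph{Step 3: convergence.}
By~\eqref{eq:quadratic}, $V(x^0)\le\lambda s^2$, and every point of $\bbB_{6s}[z]$ where $V\le\lambda s^2$ lies in $\bbB_{2s}[z]$. By induction, all iterates stay in $\bbB_{2s}[z]$. On this ball $V\ge-\lambda s^2/2$, so summing~\eqref{eq:descent} gives
\begin{equation}\label{eq:trap}
  \sup_{l\ge0}\|x^l-x^0\|\le3s\le12f_0^\alpha,\qquad\sum_{l\ge0}\|x^{l+1}-x^l\|^2\le6s^2\le96f_0^{2\alpha}.
\end{equation}
If $x^0$ is close enough to $\xbar$, it follows that $\|x^k-\xbar\|\le b/2$ and $f_k\le\varepsilon$ for all $k$. Then~\eqref{eq:trap} applies to every tail of the sequence. By~\eqref{eq:fh} and~\eqref{eq:trap}, $f_k\to0$. Hence the sequence is Cauchy, its limit is a zero, and~\eqref{eq:tail} holds.

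\medskip\noindent\emph{Step 4: rates.}
Let $\sigma_k=\sum_{l\ge k}f_l^2$. By~\eqref{eq:fh} and~\eqref{eq:tail}, $\sigma_k\le C(\sigma_k-\sigma_{k+1})^\alpha$. Put $\theta=1/\alpha-1=1/(2\beta)$. As long as $\sigma_{k+1}>0$, convexity gives
\[
  \sigma_{k+1}^{-\theta}-\sigma_k^{-\theta}\ge\theta\sigma_k^{-1/\alpha}(\sigma_k-\sigma_{k+1})\ge c.
\]
So $\sigma_k\le Ck^{-2\beta}$, and $\min_{l\le k}f_l^2\le2\sigma_{\lceil k/2\rceil}/k\le Ck^{-1-2\beta}$. Finally, apply~\eqref{eq:trap} to the tail that starts at a minimizing index $l\le k$. It gives $\|x^k-x^*\|\le24f_l^\alpha\le Ck^{-\beta}$, because $\alpha(1/2+\beta)=\beta$.
\end{proof}

\begin{remark}
For $n\ge2$, condition~\eqref{eq:cond} cannot simply be dropped, as is known from the study of singular roots~\cite{GO83}. For $G(u,v)=(v-u^2,uv)$, the first component of the Newton step is $-u^3/(2u^2+v)$, which is unbounded in every neighborhood of the origin.
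\end{remark}

\section{Application: Subanalytic Systems}
The first consequence is the under-determined counterpart of the convergence statements in~\cite{QS93,BDL09}.

\begin{corollary}\label{cor:clarke}
Let $G$ be Lipschitz and subanalytic near a zero $\xbar$. Let $\HG$ be its Clarke Jacobian, or its set of limiting Jacobians. If every matrix in $\HG(\xbar)$ has rank $n$, then the conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}

\begin{proof}
The pair is tame by~\cite{BDL09}. The map $\HG$ is upper semi-continuous with compact values. So on a small ball all its matrices have rank $n$ and bounded condition number, and Remark~\ref{rem:cond} applies.
\end{proof}

\begin{corollary}[Complementarity Constraints]
Let $F$, $g$ and $g'$ be real analytic maps, and let $\xbar$ be a zero of
\[
  G(x)=\begin{bmatrix}F(x)\\ \min(g(x),g'(x))\end{bmatrix},
\]
where the minimum is taken componentwise. Let $\HG(x)$ consist of the matrices formed by $\nabla F(x)$ and, for each $i$, the gradient of one of $g_i$, $g_i'$ that attains the minimum at $x$. If all matrices in $\HG(\xbar)$ have full row rank, then the conclusions of Theorem~\ref{thm:main} hold. Strict complementarity is not required.
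\end{corollary}

\begin{proof}
A function that attains the minimum at a point close enough to $y$ also attains it at $y$. This gives Newton differentiability at every $y$ and upper semi-continuity of $\HG$. We conclude as above.
\end{proof}

The complementarity model in~\cite[Section 4.1]{Pin25} satisfies this rank condition at every zero.

\begin{corollary}[One Equation; Polyak's Method]
Let $f$ be a real function that is Lipschitz and subanalytic near $\xbar$, let $\partial^Cf$ be its Clarke subdifferential, and put $f^*=f(\xbar)$. From every $x^0$ near $\xbar$, the iteration
\[
  x^{k+1}=x^k-\frac{f(x^k)-f^*}{\|v^k\|^2}\,v^k,\qquad v^k\in\partial^Cf(x^k),
\]
stopped if $f(x^k)=f^*$, is well defined. It converges to a point $x^*$ with $f(x^*)=f^*$, at the rates~\eqref{eq:rates} for $G=f-f^*$. In particular, if $\xbar$ is a minimizer, then so is $x^*$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} and Remark~\ref{rem:cond} to $G=f-f^*$. Step 2 of the proof shows that $v^k\neq0$ whenever $f(x^k)\neq f^*$.
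\end{proof}

\subsection{Examples}
One family of equations in two unknowns shows that the theorem is sharp in three respects. For a $\mathcal{C}^\infty$ function $\varphi\ge0$ with $\varphi(0)=0$, let
\[
  G_\varphi(u,t)=u+2\max\{-\varphi(t),\min\{u,\varphi(t)\}\}.
\]
Its set of zeros is the line $u=0$. The first entry of every Clarke Jacobian lies in $[1,3]$, so every zero is regular.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\HG$ be the Clarke Jacobian of $G_\varphi$.
\begin{enumerate}
\item[(a)] Let $\varphi(t)=t^p$ with $p\ge2$ even, and put $\beta=1/(2p-2)$. If $t_0>0$ is small and $t_0^p<|u_0|<3t_0^p$, then the iterates~\eqref{eq:newton} from $x^0=(u_0,t_0)$ converge to the origin, with
\[
  \|x^k\|\asymp k^{-\beta},\qquad|G_\varphi(x^k)|\asymp\dist(x^k,\mathcal{Z})\asymp k^{-1/2-\beta}.
\]
\item[(b)] Let $\varphi(t)=e^{-1/t^2}\sin^2(1/t)$. Then~\eqref{eq:newton} has cycles of period two in every neighborhood of the origin.
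\item[(c)] Let $\varphi(t)=t^2$, and solve each linearized equation by the step of least $\ell_1$ norm. This iteration also has cycles of period two in every neighborhood of the origin.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $G=G_\varphi$ is odd in $u$, so it suffices to consider points with $u>\varphi(t)$. There $G=u+2\varphi(t)$ has gradient $(1,g)$ with $g=2\varphi'(t)$, and the next iterate is
\[
  u^+=-2\varphi(t)+\frac{g^2G}{1+g^2},\qquad t^+=t-\frac{gG}{1+g^2}.
\]

In (a), let $t>0$ be small and $t^p<u<3t^p$. Then $3t^p<G<5t^p$, so
\[
  3pt^{2p-1}\le t-t^+\le10pt^{2p-1},\qquad u^+=-2(t^+)^p\bigl(1+O(t^{2p-2})\bigr).
\]
Thus the conditions on the starting point are preserved. Each step increases $t_k^{2-2p}$ by an amount between two positive constants, so $t_k\asymp k^{-\beta}$. The claim follows since $p\beta=1/2+\beta$.

In (b), there are points $t\to0$ with $\varphi'(t)=0$ and $\varphi(t)>0$. For each of them, the iteration exchanges the two points $(\pm2\varphi(t),t)$.

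In (c), if $|g|<1$, the step of least $\ell_1$ norm changes only $u$. It therefore exchanges the points $(\pm2t^2,t)$ for all small $t\neq0$.
\end{proof}

\begin{remark}
By (a), both bounds in~\eqref{eq:rates} are attained together, on an open set of starting points, and $\beta$ can be arbitrarily small. By (b), subanalyticity in Corollary~\ref{cor:clarke} cannot be replaced by piecewise $\mathcal{C}^\infty$ smoothness, and hence not by strong semi-smoothness. By (c), the choice of the Euclidean projection matters, whereas for smooth systems other norms can be used~\cite{PT17}.
\end{remark}

\section{Conclusions and Further Works}
For tame under-determined systems, surjectivity of the generalized Jacobians is enough for the local convergence of Newton's method. A residual of size $\varepsilon$ is reached within $O(\varepsilon^{-\gamma})$ steps for some $\gamma<2$, and no exponent below $2$ works for all such systems. Hypotheses such as uniform Newton differentiability therefore govern the speed of the method, but they are not needed for its convergence.

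Several questions remain open. Our constants and neighborhoods are not explicit. The sharp bound on the residual in~\eqref{eq:rates} is proved for the best iterate, and we do not know whether it holds for the last one. Finally, both Theorem~\ref{thm:lip} and Lemma~\ref{lem:loj} rely on polynomial boundedness, so o-minimal structures that define the unrestricted exponential function would require a different argument.

\end{document}
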